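# Phase Unmixing by Lifting: Limits over All Mixing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase unmixing asks for the phases of $K$ complex sources, given $M$ linear mixtures, the mixing matrix and the source magnitudes. For matrices in general position, almost every noiseless instance has a unique solution up to $K=2M-1$. We show that no choice of matrix and magnitudes brings PhUnLift, the semidefinite relaxation of Deleforge and Traonmilin, to this limit. With independent uniform phases and no noise, the relaxation is exact with probability at most $e^{-M/60}$ once $K\ge 1.975M$, and at most $4(3/4)^M$ when $K=2M-1$. In the other direction, for every matrix in general position, we compute the limiting success probability as $K-M$ sources become infinitely weaker than the others. It is a binomial tail with a transition at $K=5M/3$. The best asymptotic number of sources per sensor therefore lies between $5/3$ and $1.975$. We do not close this gap, but we prove the construction optimal for three sensors and five sources.

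**Index terms:** Informed source separation, semidefinite relaxation, exact recovery, Wendel's theorem

## 1. Introduction

In one time-frequency bin, an array of $M$ sensors observes $K$ sources as

$$y=As_0+e,\tag{1}$$

with mixing matrix $A\in\mathbb C^{M\times K}$, sources $s_0\in\mathbb C^K$ and noise $e\in\mathbb C^M$. Deleforge and Traonmilin [1] introduced *phase unmixing*, in which $A$ and the positive magnitudes $b=|s_0|$ are given and the phases are sought. They proposed a semidefinite relaxation, PhUnLift, and proved it stable for full-rank $A$ with $K\le M$. Their experiments suggest that it also succeeds with more sources than sensors, and they left the theory of that case open.

The observation has $2M$ real coordinates, so one may hope to recover up to $2M-1$ phases. For a matrix in general position, the noiseless data do almost surely determine that many. Poor performance on a particular random ensemble would not rule out this hope, because the relaxation depends strongly on $A$ and $b$, and in informed source separation the mixture can often be designed.

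In this paper we optimize over all matrices and all magnitudes, keeping the phases independent and uniform. Our main result is that PhUnLift always falls short of $2M$ sources by a constant fraction. The proof rests on a matrix counterpart of Wendel's theorem, which bounds the number of signings that can make a sum of rank-one matrices positive definite. We also show that sufficiently unequal magnitudes achieve every ratio $K/M<5/3$.

**Related work.** The classical guarantees for lifting in phase retrieval [2, 3, 4] are sufficient conditions for random measurements. The orthant count of Schläfli, Wendel and Cover [5, 6] underlies the analysis of relaxations without lifting, such as the box relaxation [7] and PhaseMax [8]. Xu [9] recently proved a converse for phase retrieval that holds for all measurement systems. It concerns identifiability, whereas ours applies where the sources are identifiable. We know of no earlier bound forcing the success probability of PhUnLift to zero in that range for all matrices.

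For a fixed family of real positive semidefinite $n\times n$ matrices, Reis and Rothvoss [10, Theorem 29] show that a random signed sum is positive semidefinite with probability at least $e^{-2n}$. We need an upper bound for definite sums. For fixed rank-one summands, one follows from Katona's intersection theorem [11], but here the weights of the summands may depend on the signs. We handle this with the maximum-volume argument behind Auerbach bases, barycentric spanners [12] and total sensitivity bounds [13]. Our lemma on the necessity of dual certificates parallels a theorem of Gortler and Thurston on generic universal rigidity [14].

## 2. Limits of Lifting

Throughout, $K>M$, and we put

$$n=K-M,\qquad d=2M-K.$$

A matrix is in *general position* if every $M$ of its columns are independent. The symbol $\circ$ denotes the entrywise product. All proofs are in the supplementary material at the end.

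**Exactness.** With $C=[A,-y]^*[A,-y]$, PhUnLift is the program

$$\min_X\ \operatorname{tr}(CX)\quad\text{s.t.}\quad X\succeq0,\quad \operatorname{diag}X=(b_1^2,\dots,b_K^2,1).\tag{2}$$

Its estimate $\hat s$ has magnitudes $b$ and the phases of $X_{1:K,K+1}$, with an arbitrary phase for a zero entry. We call (2) *exact* at $s_0$ if, for $e=0$, its only minimizer is $xx^*$ with $x=(s_0,1)$. Let $p(A,b)$ be the probability of exactness under independent uniform phases, and let

$$p^\star(M,K)=\sup_{A,b}\,p(A,b).$$

**Proposition 1.** *Fix $A$ and $b$. For almost every choice of phases, the following hold.*

1. *Program (2) is exact if and only if there is a finite $c=c(A,s_0)$ such that $\|\hat s-s_0\|_2\le c\|e\|_2$ for every noise vector and every minimizer.*
2. *If $A$ is in general position and $K<2M$, then $s_0$ is determined by $As_0$ and $b$. In this case, (2) either is exact or has a noiseless minimizer of rank $n+1$.*

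Thus $p(A,b)$ is the probability that the stability bound of [1, Theorem 1] extends to the instance with any constant at all. The rank $n+1$ in part 2 is the largest that a noiseless minimizer can have.

**Certificates.** Replacing $A$ by $A\operatorname{Diag}(b)$, we may assume that the source vector $s$ has entries of modulus one. Write a feasible matrix as

$$X=\begin{pmatrix}mm^*+\Gamma&m\\ m^*&1\end{pmatrix},\qquad h=s-m,\qquad \Sigma=\Gamma+hh^*.$$

The constraints and the objective become

$$\Sigma\succeq hh^*,\qquad \Sigma_{kk}=2\operatorname{Re}(\bar s_kh_k)\quad(1\le k\le K),\tag{3}$$

$$\operatorname{tr}(CX)=\operatorname{tr}(A\Sigma A^*)+2\operatorname{Re}(e^*Ah)+\|e\|_2^2.\tag{4}$$

The noiseless minimizers are therefore the pairs (3) for which the range of $\Sigma$ lies in $V=\ker A$. Exactness means that $(0,0)$ is the only such pair. It depends only on $V$ and $s$, and it is preserved when $V$ is replaced by a subspace.

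Let the columns of $U$ form a basis of $V$. For $\lambda\in\mathbb R^K$ and $h\in V$, define

$$H(\lambda)=U^*\operatorname{Diag}(\lambda)U,\qquad R_sh=\operatorname{Re}(\bar s\circ h),$$

$$W_s=\{\lambda\in\mathbb R^K:\ \lambda\circ s\perp V\}=R_s(V)^\perp .$$

A *certificate* is a vector $\lambda\in W_s$ with $H(\lambda)\succ0$.

**Lemma 1.** *Let $V\ne0$ be any subspace of $\mathbb C^K$. Every $s$ with a certificate is exact. For almost every exact $s$, a certificate exists and $R_s$ is injective on $V$.*

The converse direction needs an argument, since a semidefinite program can have a unique solution without such a certificate.

**A bound for all matrices.** Flipping the signs of the sources by $\sigma\in\{\pm1\}^K$ preserves their law and replaces $W_s$ by $\sigma\circ W_s$. This leads to a counting problem. For a real subspace $W$, set

$$N(V,W)=\#\{\sigma\in\{\pm1\}^K:\ H(\sigma\circ w)\succ0\text{ for some }w\in W\}.$$

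We use the classical orthant count [5, 6]. If $q$ linear forms on $\mathbb R^d$ are such that every $\min(q,d)$ of them are independent, then they take exactly

$$S(q,d)=2\sum_{j<d}\binom{q-1}{j}\tag{5}$$

sign patterns without zeros.

**Lemma 2.** *For any complex subspace $V\subset\mathbb C^K$ of dimension $n\ge1$ and any real subspace $W\subset\mathbb R^K$ of dimension $d\ge1$,*

$$N(V,W)\le S(K,d)\binom{n+d-1}{d-1}3^{K-n}.$$

In this lemma $n$ and $d$ are arbitrary, and nothing is assumed about conditioning or incoherence.

**Theorem 1.** *Let $A\in\mathbb C^{M\times K}$ and $b>0$ be arbitrary. If $K\ge2M$, then $p(A,b)=0$. If $M<K<2M$, then*

$$p(A,b)\le S(K,d)\binom{M-1}{d-1}\frac{3^M}{2^K}.\tag{6}$$

*In particular, $p^\star(M,K)\le e^{-M/60}$ whenever $K\ge1.975M$.*

For large $M$, matrices in general position and $1.975M\le K<2M$, the data thus determine the sources while the relaxation almost always fails. By conditioning, the theorem also covers random $A$ and $b$ independent of the phases, including the Gaussian model simulated in [1].

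**Strong and weak sources.** We now give the construction.

**Theorem 2.** *Let $M<K<2M$ and let $A$ be in general position. Let $b^\varepsilon$ have its first $n$ entries equal to $\varepsilon$ and its other $M$ entries equal to $1$. Then*

$$\lim_{\varepsilon\to0}p(A,b^\varepsilon)=\frac{S(n,d)}{2^n}=\mathbb P\big\{\operatorname{Bin}(K-M-1,\tfrac12)\le 2M-K-1\big\}.\tag{7}$$

*As $M\to\infty$ with $K/M\to\rho$, this quantity tends to $1$ if $\rho<5/3$ and to $0$ if $\rho>5/3$.*

The limit does not depend on $A$, although the size of $\varepsilon$ needed to approach it may. Requiring all $K$ entries of the certificate to be positive, as in the analysis of unlifted relaxations, would give $2^{-K}S(K,d)$ and a transition at $4/3$. In the limit (7), only the $n$ entries of the weak sources need to be positive.

Let $\rho^\star$ be the supremum of the ratios $\rho>1$ for which $p^\star(M,\lfloor\rho M\rfloor)\to1$. The two theorems give

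$$\boxed{\ 5/3\le\rho^\star\le1.975\ }$$

## 3. Examples and Results

At the identifiability limit, (6) and (7) give, for $M\ge2$,

$$4\,(1/2)^M\le p^\star(M,2M-1)\le4\,(3/4)^M.$$

More generally, for each fixed $d\ge1$, the optimal probability $p^\star(M,2M-d)$ is $e^{-\Theta(M)}$.

The smallest size for which (7) is below one is $(M,K)=(3,5)$. There the construction cannot be improved.

**Theorem 3.** $p^\star(3,5)=1/2$.

Table 1 collects some consequences. Its first three sizes occur in the speech experiment of [1].

| $(M,K)$ | $(2,3)$ | $(2,4)$ | $(4,6)$ | $(3,5)$ | $(10,16)$ | $(20,39)$ |
|---|---|---|---|---|---|---|
| Lower bound | $1$ | $0$ | $1$ | $1/2$ | $13/16$ | $2^{-18}$ |
| Upper bound | $1$ | $0$ | $1$ | $1/2$ | $1$ | $0.013$ |

*Table 1. Bounds on $p^\star(M,K)$.*

## 4. Conclusion

With independent uniform phases, PhUnLift can separate nearly $5/3$ sources per sensor, and no design brings it to two. These statements concern the minimizers of (2). They do not limit methods that refine its output, such as PhUnLift+ in [1].

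The value of $\rho^\star$ remains open. It would equal $5/3$ if Lemma 2 could be improved to $N(V,W)\le2^{K-n}S(n,d)$, which we have not proved. Already for $n=2$ and $d=1$, that inequality says

$$\mathbb P\Big\{\Big|\sum_k\sigma_k\|x_k\|\Big|\le\Big\|\sum_k\sigma_kx_k\Big\|\Big\}\ge\frac12$$

for all vectors $x_k\in\mathbb R^3$. The same inequality for orthogonal vectors in arbitrary dimension is Tomaszewski's conjecture, proved by Keller and Klein [15].

## Supplementary Material

### A. Proof of Lemma 1

A *direction* at $s$ is a pair $(h,\Sigma)$ with

$$h\in V,\qquad \Sigma=UZU^*,\qquad 0\ne Z\succeq0,\qquad \operatorname{diag}\Sigma=2R_sh.$$

Every nonzero noiseless minimizer is a direction, but a direction need not satisfy $\Sigma\succeq hh^*$. A *weak certificate* is a vector $\lambda\in W_s$ with $0\ne H(\lambda)\succeq0$.

We have $\operatorname{tr}(H(\lambda)Z)=\langle\lambda,\operatorname{diag}(UZU^*)\rangle$ and $W_s^\perp=R_s(V)$. Hence a nonzero $Z\succeq0$ occurs in a direction exactly when it is orthogonal to $H(W_s)$. By separation, a real subspace of Hermitian matrices contains no positive definite matrix if and only if its orthogonal complement contains a nonzero positive semidefinite one. Applying this to $H(W_s)$ and to its complement gives two facts.

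**(a)** The point $s$ has a certificate if and only if it has no direction.

**(b)** If $s$ has no weak certificate, it has a direction with $Z\succ0$. For small $t>0$, the matrix $t\Sigma-t^2hh^*$ is then positive definite on $V$. So $(th,t\Sigma)$ gives a minimizer $X$ of rank $\dim V+1$.

Fact (a) proves the first assertion of Lemma 1. For the second, we must treat points that have both a direction and a weak certificate. For $J\subset\{1,\dots,K\}$, put $V_J=\{x\in V:x_j=0\text{ for all }j\in J\}$.

**Lemma 3.** *Let $E$ be a semialgebraic subset of the torus, of positive measure, all of whose points have a weak certificate. There are a nonempty open set $\Omega\subset E$ and a set $J$ with the following properties. Every $s\in\Omega$ has a weak certificate with support $J$, and every direction at $s$ is also a direction for $V_J$.*

*Proof.* A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^1$ outside a set of lower dimension [16, Chapters 6–7]. We can therefore choose weak certificates that are $C^1$ and have constant support $J$ on a nonempty open set $\Omega\subset E$.

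Fix $s\in\Omega$ and a direction $(h,UZU^*)$ at $s$. Write $\bar s_jh_j=\alpha_j+i\beta_j$, so that $\alpha_j=\Sigma_{jj}/2$. Let $\lambda(\theta)$ be the chosen weak certificate at $s\circ e^{i\theta}$. Since $h\in V$, for all small $\theta$ we have

$$\sum_j\lambda_j(\theta)e^{-i\theta_j}(\alpha_j+i\beta_j)=0.\tag{8}$$

Differentiate in $\theta_k$ at $0$ and take real and imaginary parts:

$$\sum_j\alpha_j\,\partial_k\lambda_j=-\lambda_k\beta_k,\qquad \sum_j\beta_j\,\partial_k\lambda_j=\lambda_k\alpha_k.\tag{9}$$

The function $\sum_j\alpha_j\lambda_j(\theta)=\frac12\operatorname{tr}(H(\lambda(\theta))Z)$ is nonnegative, and it vanishes at $0$ by (8). Its gradient there is zero, so the first identity in (9) gives $\beta_k=0$ for $k\in J$. For $j\notin J$, the function $\lambda_j$ vanishes identically. The left side of the second identity is therefore zero, and $\alpha_k=0$ for $k\in J$.

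Thus $h\in V_J$. The positive semidefinite matrix $\Sigma$ has zero diagonal entries on $J$, so its range also lies in $V_J$. ∎

We now show, by induction on $\dim V$, that the set $E$ of exact points having a direction is null. If $V=0$, there are no directions. Otherwise, suppose that the semialgebraic set $E$ has positive measure. By (b), each of its points has a weak certificate. Take $\Omega$ and $J$ from Lemma 3.

Some $\lambda$ supported on $J$ has $H(\lambda)\ne0$, so $V_J$ is a proper subspace of $V$. Every point of $\Omega$ is exact for $V_J$ and has a direction for $V_J$. This contradicts the induction hypothesis. By (a), almost every exact point has a certificate.

Finally, $\ker R_s$ is the kernel of the differential of the analytic map $s\mapsto s+V$ from the torus to $\mathbb C^K/V$. The rank of this map is maximal on an open set of full measure. At a point of that set with $\ker R_s\ne0$, the constant rank theorem gives a second point $s'$ of the torus with $s-s'\in V$. Such a point $s$ is not exact. ∎

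### B. Proof of Lemma 2

Choose a witness $w$ for each sign vector being counted. Positive definiteness is an open condition. After a small perturbation of $W$ and of these finitely many witnesses, we may assume that every $d$ coordinate forms are independent on $W$ and that no witness has a zero entry.

By (5), $W$ meets $S(K,d)$ open orthants. It suffices to show that the witnesses in one orthant account for at most $D\,3^{K-n}$ sign vectors, where $D=\binom{n+d-1}{d-1}$. After changing the signs of the coordinates of $W$, we may take that orthant to be the positive one. Let $W_+$ be its intersection with $W$.

For $w\in W_+$ and each $n$-element set $B$, let $U_B$ consist of the rows of $U$ indexed by $B$, and put

$$\mu_B(w)=\frac{|\det U_B|^2\prod_{k\in B}w_k}{\det H(w)}.$$

By the Cauchy–Binet formula, $\mu(w)=(\mu_B(w))_B$ is a probability vector. Put $\bar\mu_B=\sup_{w\in W_+}\mu_B(w)$.

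**Step 1: a determinant inequality.** Suppose that $H(\sigma\circ w)\succ0$ with $w\in W_+$, and let $T=\{k:\sigma_k=-1\}$. The matrix

$$G=H(w)^{-1/2}H(w\circ1_T)H(w)^{-1/2}$$

is positive semidefinite and has rank at most $|T|$. Since $H(\sigma\circ w)=H(w)-2H(w\circ1_T)$, its eigenvalues are below $1/2$. Using Cauchy–Binet again,

$$\sum_{B\cap T=\emptyset}\mu_B(w)=\frac{\det H(w\circ1_{T^c})}{\det H(w)}=\det(I-G)\ge2^{-|T|}.$$

The number of such sets $T$ is therefore at most

$$\sum_T2^{|T|}\sum_{B\cap T=\emptyset}\bar\mu_B=\sum_B\bar\mu_B\sum_{T\subset B^c}2^{|T|}=3^{K-n}\sum_B\bar\mu_B.\tag{10}$$

**Step 2: the sum of the suprema.** The numerators of the $\mu_B$ are homogeneous polynomials of degree $n$ on $W\cong\mathbb R^d$. The vector of numerators is thus a fixed linear image of the vector of all $D$ monomials of that degree. Dividing by the common denominator does not change the span, so the vectors $\mu(w)$ span a space of dimension $r\le D$.

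In the compact closure of $\{\mu(w):w\in W_+\}$, choose $r$ vectors $\mu^{(1)},\dots,\mu^{(r)}$ spanning a parallelepiped of maximal volume. They are probability vectors and form a basis of the span. By Cramer's rule and maximality, every $\mu(w)$ has coefficients in $[-1,1]$ in this basis. Hence

$$\bar\mu_B\le\sum_{i=1}^r\mu^{(i)}_B,\qquad\text{so}\qquad\sum_B\bar\mu_B\le r\le D.$$

Together with (10), this proves the lemma. ∎

### C. Proof of Theorem 1

Absorb $b$ into $A$ and let $V$ be an $n$-dimensional subspace of $\ker A$. Exactness for $\ker A$ implies exactness for $V$. By Lemma 1, almost every exact $s$ has a certificate and satisfies

$$\dim W_s=K-2n=d.$$

A certificate is nonzero, so $p(A,b)=0$ if $d\le0$.

Let $d\ge1$. Since $\sigma\circ s$ has the law of $s$ and $W_{\sigma\circ s}=\sigma\circ W_s$, averaging over $\sigma$ gives

$$p(A,b)\le2^{-K}\,\mathbb E\big[\mathbf 1\{\dim W_s=d\}\,N(V,W_s)\big].\tag{11}$$

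Lemma 2 now yields (6), because $K-n=M$ and $n+d=M$.

Suppose that $x=d/M\le1/40$, and put $\phi(x)=-x\ln x-(1-x)\ln(1-x)$. The entropy bound for binomial sums gives

$$S(K,d)\le2\sum_{j\le d}\binom{2M}{j}\le2e^{2M\phi(x/2)},\qquad \binom{M-1}{d-1}=x\binom Md\le\tfrac12e^{M\phi(x)}.$$

Consequently,

$$p(A,b)\le\exp\Big(M\big[\phi(x)+2\phi(x/2)+x\ln2-\ln\tfrac43\big]\Big).$$

The bracket is increasing on $(0,1/40]$. At $x=1/40$ it is less than

$$0.1170+0.1344+0.0174-0.2876=-0.0188<-1/60.\qquad∎$$

### D. Proof of Theorem 2

Let $s$ be the vector of phases, with entries of modulus one, and define $W_s$ using $V=\ker A$. The last $M$ columns of $A$ are independent, so we may take $U=\begin{pmatrix}I_n\\F\end{pmatrix}$. Let $u_k$ be the $k$th column of $U^*$. A nonzero vector of $V$ has at most $n-1$ zero entries, so every $n$ of the $u_k$ form a basis of $\mathbb C^n$.

**General position of $W_s$.** We have $W_s=\{w\in\mathbb R^K:\sum_kw_ks_ku_k=0\}$. Take a set $I$ of $2n$ indices, and form the square matrix with columns $(s_ku_k,\bar s_k\bar u_k)$, $k\in I$. By Laplace expansion, its determinant is

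$$\sum_{B\subset I,\ |B|=n}\pm\det(u_B)\,\overline{\det(u_{I\setminus B})}\prod_{k\in B}s_k\prod_{k\in I\setminus B}\bar s_k .$$

The monomials are distinct and the coefficients are nonzero, so the determinant is almost surely nonzero. Thus, almost surely, every $2n$ of the vectors $s_ku_k$ are independent over $\mathbb R$. Since $K=2n+d$, it follows that $\dim W_s=d$ and that every $d$ coordinate forms are independent on $W_s$. We restrict attention to such $s$.

Let $\mathcal E$ be the event that $W_s$ contains a vector whose first $n$ entries are positive. By (5) and sign symmetry, $\mathbb P(\mathcal E)=2^{-n}S(n,d)$.

**Certificates.** The kernel of $A\operatorname{Diag}(b^\varepsilon)$ has basis $\operatorname{Diag}(b^\varepsilon)^{-1}U$. Its certificates are therefore the vectors $b^\varepsilon\circ w$ with $w\in W_s$ and

$$\operatorname{Diag}(w_1,\dots,w_n)+\varepsilon F^*\operatorname{Diag}(w_{n+1},\dots,w_K)F\succ0.\tag{12}$$

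On $\mathcal E$, condition (12) has a solution for all small $\varepsilon$.

Conversely, suppose that (12) has solutions along a sequence $\varepsilon\to0$. Normalizing and passing to a subsequence gives a nonzero $w\in W_s$ with $w_1,\dots,w_n\ge0$. This vector has at most $d-1$ zero entries, and the corresponding forms are independent on $W_s$. A small perturbation within $W_s$ makes those entries positive, so $\mathcal E$ holds.

The indicator that a certificate exists thus converges almost surely to $\mathbf 1_{\mathcal E}$. Lemma 1 and dominated convergence give (7). The last assertion follows from the law of large numbers, since $d-n/2=(5M-3K)/2$. ∎

### E. Proof of Theorem 3

Here $n=2$ and $d=1$, and Theorem 2 gives $p^\star(3,5)\ge1/2$. By (11), it remains to show that $N(V,\mathbb Rw)\le16$.

We may assume $w\ge0$. If $H(w)$ is singular, the count is zero. Otherwise, a congruence turns its five summands into $2\times2$ matrices $P_k\succeq0$ of rank at most one, with $\sum_kP_k=I$. Put

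$$P_T=\sum_{k\in T}P_k,\qquad \mathcal T=\{T:P_T\prec I/2\}.$$

Then $N(V,\mathbb Rw)\le2|\mathcal T|$, and $\mathcal T$ is closed under taking subsets. Suppose that $|\mathcal T|\ge9$.

For $T,T'\in\mathcal T$ we have $P_{T\cup T'}\prec I$. The remaining summands then have a positive definite sum, so $|T\cup T'|\le3$. If $\mathcal T$ contained a triple, all its members would lie in that triple, giving $|\mathcal T|\le8$. So $\mathcal T$ has no triple, and it contains at least three pairs, any two of which intersect. These pairs form a star or a triangle. All five singletons belong to $\mathcal T$: by counting if there are three pairs, and by closure under subsets if there are four. Hence $\operatorname{tr}P_k<1/2$ for every $k$.

**Star.** Suppose that $\{1,2\},\{1,3\},\{1,4\}\in\mathcal T$, and put $Q=I/2-P_1\succ0$. For $j=2,3,4$, the inequality $P_j\prec Q$ gives $\operatorname{tr}(Q^{-1}P_j)<1$. Also $\operatorname{tr}(Q^{-1}P_5)<\|Q^{-1}\|/2$. But the eigenvalues of $Q^{-1}$ are $2$ and $\|Q^{-1}\|$, so

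$$\sum_{j=2}^5\operatorname{tr}(Q^{-1}P_j)=\operatorname{tr}\big(Q^{-1}(Q+I/2)\big)=3+\|Q^{-1}\|/2,$$

a contradiction.

**Triangle.** Suppose that all pairs in $\{1,2,3\}$ belong to $\mathcal T$, and put $Q=P_4+P_5-I/2$. Then $\operatorname{tr}Q<0$, and $Q+P_j\succ0$ for $j\le3$. Since $Q$ is positive on $\ker P_1$, its eigenvalues are $\alpha$ and $-\beta$ with $\beta>\alpha>0$. From

$$0<\det(Q+P_j)=\det Q\,\big(1+\operatorname{tr}(Q^{-1}P_j)\big)$$

we get $\operatorname{tr}(Q^{-1}P_j)<-1$ for $j\le3$. But

$$\sum_{j=1}^3\operatorname{tr}(Q^{-1}P_j)=\operatorname{tr}\big(Q^{-1}(I/2-Q)\big)=\frac1{2\alpha}-\frac1{2\beta}-2>-2,$$

again a contradiction. Thus $|\mathcal T|\le8$. ∎

### F. Proof of Proposition 1

Absorb $b$ into $A$, which changes only the constant $c$, and let $V=\ker A$.

**Part 1.** Suppose that $s$ is exact. By Lemma 1, we may assume that $R_s$ is injective and that there is a certificate $\lambda$. Write $\lambda\circ s=A^*z$. Since $\operatorname{Diag}(\lambda)$ is positive definite on $\ker A$, there are $\tau,\gamma>0$ with $\operatorname{Diag}(\lambda)+\tau A^*A\succeq\gamma I$.

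Comparing a noisy minimizer with $(0,0)$ in (4) gives $\operatorname{tr}(A\Sigma A^*)\le2\|e\|_2\|Ah\|_2$. As $\Sigma\succeq hh^*$, it follows that

$$\|Ah\|_2^2\le\operatorname{tr}(A\Sigma A^*)\le4\|e\|_2^2.$$

By (3), $\operatorname{tr}(\operatorname{Diag}(\lambda)\Sigma)=2\operatorname{Re}(z^*Ah)$. Therefore

$$2\gamma\|\operatorname{Re}(\bar s\circ h)\|_1=\gamma\operatorname{tr}\Sigma\le4\|z\|_2\|e\|_2+4\tau\|e\|_2^2 .$$

The real-linear map $h\mapsto(Ah,\operatorname{Re}(\bar s\circ h))$ is injective, so $\|h\|_2=O(\|e\|_2)$ for $\|e\|_2\le1$. Each $\hat s_k$ is a nearest point of the unit circle to $s_k-h_k$, so $\|\hat s-s\|_2\le2\|h\|_2$. For $\|e\|_2>1$, the trivial bound $\|\hat s-s\|_2\le2\sqrt K$ suffices.

Now suppose that $s$ is not exact. A nonzero noiseless minimizer has $h\ne0$, by (3). If $R_s$ is injective, then $R_s(ih)\ne0$. Some $\bar s_k(s_k-h_k)$ is then nonreal, and $\hat s\ne s$. If $R_s$ is not injective, the last paragraph of Section A gives, almost everywhere, a second solution on the torus. In both cases the bound fails at $e=0$.

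**Part 2.** If $s'\ne s$ lies on the torus and $As'=As$, then $h=s-s'\in V$ has support of some size $q>M$. The vectors of $V$ supported in a given $q$-element set form a space of real dimension $2(q-M)$. Where $h_k\ne0$, the equations $|s_k|=|s_k-h_k|=1$ leave at most two values for $s_k$. The ambiguous points thus form a semialgebraic set of dimension at most

$$\max_{M<q\le K}\big[2(q-M)+K-q\big]<K,$$

which is null.

For the rank statement, note that a nonzero vector $A^*z$ has at most $M-1$ zero entries. The support $J$ of a weak certificate therefore has at least $n+1$ elements, and $V_J=0$. Every non-exact point has a direction, and the zero space has none. By Lemma 3, almost every non-exact point has no weak certificate. Fact (b) of Section A then gives a minimizer of rank $n+1$. ∎
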